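# ON THE PRICE OF DEPENDENT INPUTS IN PATTERN CLASSIFICATION BY LEARNING

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

The early theories of learning, such as the method of potential functions [1], were built for independent inputs and a time-invariant characteristic. Tanaka [20] set out to remove both assumptions. For a linear system of finitely many functions he replaced independence by conditions on the law of each input given the past, among them a lower bound on the conditional second moments. He also allowed the characteristic to converge to a limit function.

Behind his paper lies a general question: can everything that is learnable from independent inputs be learned from dependent inputs of this kind? When his lower bound is required of all systems of functions at once, it says that each input, given the past, is with probability $a>0$ a fresh draw from an unknown distribution $\mu$.

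Later work has mainly followed two lines. One uses uniform convergence. For two categories it answers the question affirmatively, because any function of the class that agrees with all the examples agrees with the fresh ones ([7], [17]). The other assumes that the dependence is weak ([10], [23]), or that the conditional densities are bounded above ([15]).

However, uniform convergence is not necessary for learning when the outputs take infinitely many values ([8], [11]) or the functions are only partially defined ([2]). Larsen, Pabbaraju and Shetty [17] asked whether such classes remain learnable against an adversary who sees the whole sample, adds correct examples and has the result shuffled. A negative answer is given in [4], which we quote from memory. An input process is weaker than this adversary, since it cannot see the future and its order is observed.

We show that the answer to the general question is nevertheless negative, and we determine the worst-case price of dependence. Let $K$ bound the mutual information between an input and its past, averaged over $n$ instants. Consider the classes which can be learned from $m$ independent noise-free examples with mean error $d/(m+1)$, and put

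$$\rho=\frac dn+\sqrt{\frac{dK}{n}}. \tag{1.1}$$

For a fixed characteristic and noise-free outputs we prove the following.

(i) For $a\le 1/2$, the minimax error under $\mu$ for the worst such class is $\min\{1,\rho/a\}$, up to absolute constants.

(ii) For identically distributed inputs and fixed $0<a<1$, the minimax error in predicting the next output, averaged over the last $n/2$ instants, is of order $\min\{1,\rho\}$ for the worst such class. The algorithm needs neither $a$ nor $K$, and the lower bound holds for stationary inputs.

(iii) For $0<a<1$ and either criterion, the minimax error tends to zero for every learnable class **if and only if $K=o(n)$**.

We also prove that $K=o(n)$ suffices for constructing the limit of a time-varying classification, when the noise leaves the correct category the most probable one by a fixed margin.

The lower bounds use one explicit class for each $d$, and processes which depend on $n$. As the first line of work shows, such a class must lack uniform convergence.

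Several ingredients are known. Subsampling was used against adaptive adversaries in [5] and [6], with sample sizes depending on the size of the input space. Information bounds on generalization appear in [21], and exponential weighting is treated in [9]. Our class comes from the clique versus independent set problem [22], which was connected with partial concepts in [2]. It is completed to total functions by a device used in [8] and [18]. The contributions claimed here are the non-anticipating processes which defeat every algorithm, and the matching rates.

Section 2 collects three lemmas, and Section 3 formulates the problem. Section 4 gives two algorithms, and Section 5 proves their optimality. Section 6 treats the limit function in the presence of noise.

## § 2. Preliminaries.

All spaces are standard Borel, and all functions and rules are measurable. Logarithms are natural. We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, $I(\cdot\,;\cdot)$ for mutual information, and $[k]=\{1,\dots,k\}$. The first lemma is standard; see [19].

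LEMMA 1. (a) *For probability measures $P,Q$ and a bounded function $\Phi$,*

$$E_P[\Phi]\le D(P\|Q)+\log E_Q[e^{\Phi}].$$

(b) *The divergence of the joint law of $w^1,\dots,w^n$ from the product of their laws equals $\sum_t I(w^t;(w^1,\dots,w^{t-1}))$.*

LEMMA 2. *Let $z^1,\dots,z^k$ be independent, and let $x$ be any random variable. Let $J\subset[k]$ be independent of $(z^1,\dots,z^k,x)$ and contain each index with probability $\lambda$. With $z^J=(z^s)_{s\in J}$,*

$$I((J,z^J);x)\le\lambda\, I((z^1,\dots,z^k);x).$$

PROOF. For $B\subset[s-1]$, independence gives $I(z^s;x\mid z^B)=I(z^s;(x,z^B))$. This is largest for $B=[s-1]$. Expand $I(z^J;x)$ by the chain rule for each value of $J$, bound each term in this way, and average over $J$. ∎

The *adjacency* of two distinct vertices of a graph is $1$ if they are joined and $0$ otherwise. Let $V$ be the vector space over $\mathbb F_2$ with basis $e_1,e_1',e_2,e_2',\dots$. Give it the alternating form with $\langle e_i,e_j'\rangle=\delta_{ij}$ and $\langle e_i,e_j\rangle=\langle e_i',e_j'\rangle=0$. We regard $V$ as a countable graph with adjacency $\langle u,v\rangle$.

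LEMMA 3. *Fix $k$. To every graph $G$ with $k$ vertices one can assign a random injection $\iota:G\to V$ which preserves adjacencies and has the following property. For distinct vertices $v_1,\dots,v_r$, the law of $(\iota v_1,\dots,\iota v_r)$ depends only on their adjacency matrix, and not otherwise on $G$.*

PROOF. Let $V_k$ be spanned by the $e_i,e_i'$ with $i\le k$. Send the $i$-th vertex to $e_i+\sum e_j'$, the sum being over its neighbours $j<i$. These vectors are linearly independent and have the required adjacencies. Compose this map with a uniformly distributed linear isometry of $V_k$.

By Witt's theorem [3], every isometry between subspaces of a finite-dimensional nondegenerate alternating space extends to the whole space. Hence $(\iota v_1,\dots,\iota v_r)$ is uniform on the linearly independent $r$-tuples in $V_k$ having the given adjacency matrix. ∎

## § 3. The formulation of the problem.

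Let $X$ be the input space and $Y=[0,1]$ the output space, categories being coded by real numbers. We fix a loss $\ell:Y\times Y\to[0,1]$ such that

$$\ell(y,y)=0,\qquad \ell(y,0)+\ell(y,1)\ge 1/2\quad\text{for all }y. \tag{3.1}$$

The zero-one, absolute and squared losses all qualify. The second condition is used only for the lower bounds.

Let $\mathcal H$ be a class of functions from $X$ to $Y$. A rule $\mathcal A$, which turns finite sequences of examples into functions, has *learning curve* $\varepsilon(\cdot)$ on $\mathcal H$ if

$$E\int\ell(g(x),f(x))\,Q(dx)\le\varepsilon(m)$$

for every $m\ge0$, every $f\in\mathcal H$ and every distribution $Q$. Here $g$ is the output of $\mathcal A$ on $m$ independent examples $(x,f(x))$ with $x\sim Q$. The class is *learnable* if some rule has $\varepsilon(m)\to0$.

We observe $(x^1,y^1),\dots,(x^n,y^n)$. Put $\xi^t=(x^1,\dots,x^t)$, let $P_t$ be the conditional law of $x^t$ given $\xi^{t-1}$, and put $I_t=I(x^t;\xi^{t-1})$. Our conditions on the inputs are:

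(A1) $P_t\ge a\mu$ almost surely for all $t\le n$, where $0<a\le1$ and $\mu$ is a probability measure;

(A2) $n^{-1}\sum_{t=1}^n I_t\le K$.

Condition (A1) means that $E[\varphi(x^t)^2\mid\xi^{t-1}]\ge a\int\varphi^2d\mu$ for all $\varphi$. It is therefore the eigenvalue condition (4.24) of [20], with $k_0=a$, for every $\mu$-orthonormal system. The two conditions do not require the dependence to decay with time.

The outputs have the form

$$y^t=F_t(x^t,\omega^t), \tag{3.2}$$

where the $F_t$ are nonrandom, and the $\omega^t$ are independent of one another and of the inputs. Except in Lemma 5 and Section 6, we take $y^t=f(x^t)$ with $f\in\mathcal H$.

The observer knows neither $f$, nor $\mu$, nor the law of the inputs. We use two criteria. The first is

$$L(g)=\int\ell(g(x),f(x))\,\mu(dx),\qquad R_n(\mathcal H;a,K)=\inf_{\hat f}\ \sup\ E[L(\hat f)].$$

The infimum is over all rules, possibly randomized, based on the $n$ examples. The supremum is over $f\in\mathcal H$ and over all $\mu$ and processes satisfying (A1) and (A2).

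The second criterion is the error at the next input, as in [20]. For even $n$, put

$$\bar R_n(\mathcal H;a,K)=\inf_{(g_t)}\ \sup\ \frac2n\sum_{n/2<t\le n}E[\ell(g_t(x^t),f(x^t))].$$

Here $g_t$ is based on the first $t-1$ examples, and the supremum is further restricted by

(A3) every $x^t$ has law $\mu$.

Condition (A1) hides an independent sample among the inputs. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of everything else. Let $\mathcal G_t$ be generated by $(x^s,\omega^s,U_s)_{s\le t}$.

LEMMA 4. *Under* (A1) *there are $\mathcal G_t$-measurable variables $z^t\in\{x^t,*\}$ such that $z^t$ is independent of $\mathcal G_{t-1}$ and has law $a\mu+(1-a)\delta_*$. Moreover, $I((x^t,\omega^t);\mathcal G_{t-1})=I_t$.*

PROOF. Let $\alpha_t=d(a\mu)/dP_t\in[0,1]$, chosen jointly measurable in $(\xi^{t-1},x)$. Put $z^t=x^t$ if $U_t\le\alpha_t(x^t)$, and $z^t=*$ otherwise. Given $\mathcal G_{t-1}$, the input $x^t$ has law $P_t$, while $\omega^t$ and $U_t$ are independent of it and keep their laws. Both assertions follow. ∎

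The observer cannot in general tell which inputs belong to this sample.

## § 4. The construction of an unknown function from dependent inputs.

The first algorithm depends on an integer $0\le m\le n/2$. Draw $j_1,\dots,j_m$ independently and uniformly from $[n]$, and put

$$\hat f=\mathcal A\big((x^{j_1},y^{j_1}),\dots,(x^{j_m},y^{j_m})\big). \tag{4.1}$$

LEMMA 5. *Under* (A1), (A2) *and* (3.2), *for any rule $\mathcal A$ and any function $f$,*

$$E[L(\hat f)]\le\frac4a\Big\{\frac1n\sum_{t=1}^nE[\ell(\hat f(x^t),f(x^t))]+\frac{mK}{n}\Big\}. \tag{4.2}$$

PROOF. Fix $j_1,\dots,j_m$ and any internal randomization of $\mathcal A$. Let $J=\{j_1,\dots,j_m\}$. Put $w^t=(x^t,\omega^t)$ for $t\in J$, and $w^t=z^t$ for $t\notin J$. By Lemmas 1(b) and 4, the divergence of the law of $(w^t)_{t\le n}$ from the product of its marginals is at most $\sum_{t\in J}I_t$.

Put $\phi(x)=\ell(\hat f(x),f(x))$ and $\phi(*)=0$. The function $\hat f$ depends only on $(w^t)_{t\in J}$. Under the product law, the $z^t$ with $t\notin J$ are independent of it and of one another. Since $e^{-u}\le1-u/2$ on $[0,1]$, each satisfies $E[e^{-\phi(z^t)}\mid\hat f]\le e^{-aL(\hat f)/2}$ under that law. Hence

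$$\Phi=\sum_{t\notin J}\{aL(\hat f)/2-\phi(z^t)\}$$

has $E[e^\Phi]\le1$ under the product law. By Lemma 1(a), $E[\Phi]\le\sum_{t\in J}I_t$ under the true law.

At least $n/2$ indices lie outside $J$, and $0\le\phi(z^t)\le\phi(x^t)$. Therefore

$$\frac{an}{4}E[L(\hat f)]\le\sum_{t=1}^nE[\phi(x^t)]+\sum_{t\in J}I_t.$$

Finally we average over the indices and use $P[t\in J]\le m/n$. ∎

THEOREM 4.1. *Assume* (A1) *and* (A2), *and let $\mathcal A$ have learning curve $\varepsilon(\cdot)$ on $\mathcal H$. Then* (4.1) *satisfies*

$$E[L(\hat f)]\le\frac4a\Big\{\varepsilon(m)+\frac{mK}{n}\Big\}. \tag{4.3}$$

*If $\varepsilon(m)=d/(m+1)$, then $R_n(\mathcal H;a,K)\le8\rho/a$.*

PROOF. Given the inputs, the examples in (4.1) are independent draws from the empirical distribution, labelled by $f$. Thus the first term in the braces of (4.2) is at most $\varepsilon(m)$. For the last assertion take $m=\lfloor\min\{n/2,\sqrt{dn/K}\}\rfloor$. ∎

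This choice of $m$ uses $K$. The second algorithm has no such parameter.

Let $n=2k$. For each $S\subset[k]$, let $h_S$ be the output of $\mathcal A$ on the examples with indices in $S$. Let $\pi_\theta$ be the law of a subset containing each index independently with probability $\theta$, and put

$$\pi=\sum_{j\ge1}2^{-j}\pi_{2^{-j}},\qquad \Lambda_t(S)=\sum_{k<s\le t}\ell(h_S(x^s),y^s).$$

At each instant $t>k$, draw $S$ with probability proportional to $\pi(S)e^{-\Lambda_{t-1}(S)}$, and set $g_t=h_S$.

THEOREM 4.2. *Assume* (A1)–(A3), *and let $\mathcal A$ have learning curve $\varepsilon(\cdot)$ on $\mathcal H$. Let $\theta=2^{-j}\le a$ with $j\ge1$, and let $B$ be binomial with parameters $k,\theta$. Then*

$$\frac1k\sum_{k<t\le n}E[\ell(g_t(x^t),f(x^t))]\le4E[\varepsilon(B)]+\frac{16\theta K}{a}+\frac4n\log\frac1\theta. \tag{4.4}$$

*If $\varepsilon(m)=d/(m+1)$ with $d\ge1$, the left side is at most*

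$$40\Big\{\frac d{an}+\sqrt{\frac{dK}{an}}\Big\}. \tag{4.5}$$

PROOF. Let $\lambda_t$ be the loss at instant $t$, averaged over the draw of $S$. Put $Z_t=\sum_S\pi(S)e^{-\Lambda_t(S)}$. Then $Z_k=1$ and $Z_t\le Z_{t-1}e^{-\lambda_t/2}$. By Lemma 1(a), for every realization of the data and every distribution $\nu$ on the subsets of $[k]$,

$$\sum_{k<t\le n}\lambda_t\le-2\log Z_n\le2\Big\{\sum_S\nu(S)\Lambda_n(S)+D(\nu\|\pi)\Big\}. \tag{4.6}$$

Take an independent set $J\subset[k]$ with law $\pi_{\theta/a}$, and put $S_*=\{s\in J:z^s\ne*\}$. We choose for $\nu$ the conditional law of $S_*$ given all the inputs.

We first estimate the divergence. By (A3), $I_s=E[D(P_s\|\mu)]$. This is finite, so $P_s$ has a density $p_s\ge a$ with respect to $\mu$. Thus $\nu$ includes the indices independently, with probabilities $\theta/p_s(x^s)$. Since $\pi\ge\theta\pi_\theta$, $\theta\le1/2$, and divergence is bounded by the $\chi^2$ distance in each coordinate,

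$$D(\nu\|\pi)\le\log\frac1\theta+2\theta\sum_{s\le k}\Big(\frac1{p_s(x^s)}-1\Big)^2.$$

For $p\ge a$, Taylor's formula gives

$$p\log p-p+1\ge\frac{(p-1)^2}{2\max\{1,p\}}\ge\frac{a(p-1)^2}{2p}.$$

Hence $E[(1/p_s(x^s)-1)^2]=E\int(p_s-1)^2p_s^{-1}d\mu\le2I_s/a$, and

$$E[D(\nu\|\pi)]\le\log\frac1\theta+\frac{4\theta}{a}\sum_{s\le k}I_s. \tag{4.7}$$

Next we estimate the loss. The function $h_{S_*}$ is determined by $(J,z^J)$ and the independent randomization of $\mathcal A$. It is trained on a binomial $(k,\theta)$ number of independent draws from $\mu$. Its mean loss at an independent point of law $\mu$ is therefore at most $E[\varepsilon(B)]$.

For $t>k$, the input $x^t$ has law $\mu$, and Lemmas 2 and 4 give $I((J,z^J);x^t)\le\theta I_t/a$. Lemma 1(a), together with $e^u\le1+2u$ on $[0,1]$, now yields

$$E[\ell(h_{S_*}(x^t),f(x^t))]\le2E[\varepsilon(B)]+\theta I_t/a. \tag{4.8}$$

Substituting (4.7) and (4.8) into the expectation of (4.6) proves (4.4).

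If $\varepsilon(m)=d/(m+1)$, then $E[\varepsilon(B)]\le d/(k\theta)$. The right side of (4.4) is then at most $12d/(n\theta)+16\theta K/a$. To obtain (4.5), take the largest admissible $\theta$ not exceeding $\min\{a,\sqrt{ad/(nK)}\}$. ∎

EXAMPLE 4.1. Suppose that (A1) holds, and that the transition densities up to instant $n$, with respect to some fixed probability measure, are at most $M_n$. Then $I_t\le\log M_n$. By Theorem 4.1, every learnable class can be learned whenever $M_n$ grows subexponentially.

EXAMPLE 4.2. Suppose that (A1) holds and that $|p(x\mid\xi^{t-1})-p(x)|\le Ct^{-\gamma}$ with $\gamma>1/2$, as in the examples of [20]. If the density $p$ is bounded away from zero on the bounded set $X$, then $I_t=O(t^{-2\gamma})$. Thus $K=O(1/n)$, and the order $d/n$ of the independent case is retained.

## § 5. The optimality of the constructions.

Call a finite graph with vertices labelled $0$ or $1$ *split* if the adjacency of any two vertices with the same label equals that label. Thus the $0$'s form an independent set and the $1$'s form a clique. A *pattern* is a finite subset of $V$ with a labelling which makes it split.

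Let $X_d=\{o\}\cup([d]\times V)$, and call $\{i\}\times V$ the $i$-th copy. The $d$-tuples $c=(c_1,\dots,c_d)$ of patterns are countable in number, so we may give them distinct codes $\sigma(c)\in(0,1)$. Define $f_c(o)=0$ and

$$f_c(i,v)=\begin{cases}\text{the label of }v\text{ in }c_i,& v\in c_i,\\ \sigma(c),& v\notin c_i.\end{cases}$$

Let $\mathcal H_d$ be the class of all $f_c$.

LEMMA 6. *Some rule has learning curve $d/(m+1)$ on $\mathcal H_d$.*

PROOF. If an output $\sigma(c)$ has been seen, return $f_c$. Otherwise predict $0$ at $o$, and repeat the output at each point already seen. At a new point $(i,v)$, let $A_0$ and $A_1$ be the points seen in the $i$-th copy with outputs $0$ and $1$. Use the first applicable instruction:

1. If $v$ is joined to a point of $A_0$, predict $1$.
2. If $v$ is not joined to some point of $A_1$, predict $0$.
3. Predict $0$ if some point of $A_0$ is joined to all of $A_1$, and $1$ otherwise.

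Take any $m+1$ examples labelled by $f_c$, and predict each from the others. By exchangeability it suffices to show that at most $d$ predictions are wrong.

If a code occurs among the outputs, at most one prediction is wrong. Otherwise instructions 1 and 2 are always right, because $c_i$ is split. Suppose that instruction 3 is used at two points $v,v'$ of one copy. Their adjacency then equals both the label of $v'$ and the label of $v$, so these labels agree.

If both are $0$, then $v'$ is joined to all the points labelled $1$, and the prediction at $v$ is $0$. If both are $1$, then no point labelled $0$ is joined to $v'$, and the prediction at $v$ is $1$. So an error occurs in a copy only if instruction 3 is used there exactly once. ∎

THEOREM 5.1. *For $0<a<1$, $K\ge0$ and positive integers $n,d$, put*

$$q_0=\min\Big\{1,\frac d{2an}\Big\},\qquad q=\frac1a\min\Big\{a,\ 1-a,\ \sqrt{\frac{dK}{6n}}\Big\}.$$

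*Then $R_n(\mathcal H_d;a,K)\ge\max\{q_0,q\}/8$. In particular, for $a\le1/2$,*

$$\frac1{40}\min\{1,\rho/a\}\le R_n(\mathcal H_d;a,K)\le8\min\{1,\rho/a\}. \tag{5.1}$$

PROOF. We draw an instance at random, each realization satisfying (A1) and (A2), and bound the mean error of an arbitrary rule.

*The bound $q_0/8$.* This is the classical argument [13]. Give the $d$ points $(i,0)$ independent fair labels. Let $\mu$ put mass $q_0/d$ on each of them and the rest on $o$. Draw the inputs independently from $a\mu+(1-a)\delta_o$. Each of the $d$ points is unseen with probability at least $1-anq_0/d\ge1/2$. In that case its mean loss is at least $1/4$ by (3.1). This argument also applies when $a=1$.

*The bound $q/8$.* We may assume $4aqn/d\ge1$, since otherwise $q\le q_0$. Put $N=\lceil4aqn/d\rceil$, so that $N\le8aqn/d$.

For $w\in\{0,1\}$ define a split graph $G_w$. Its vertices are the elements $u\in[N]$, labelled $w$, and the pairs $(T,j)$ with $T\subset[N]$ and $j\in[N]$, labelled $1-w$. The adjacency of $u$ and $(T,j)$ is

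$$w\ \text{ if }u\in T,\qquad 1-w\ \text{ if }u\notin T. \tag{5.2}$$

Independently for each $i\in[d]$, choose a fair bit $w_i$ and then an injection $\iota_i:G_{w_i}\to V$ as in Lemma 3. The images are patterns and define $f\in\mathcal H_d$. Let $\mu$ put mass $q/(dN)$ on each point $(i,\iota_iu)$ with $u\in[N]$, and mass $1-q$ on $o$.

The inputs are driven by independent *tickets* $\tau_1,\tau_2,\dots$. With probability $1-2aq$ a ticket is blank, and the input is $o$. Otherwise it is a uniform triple $(i,y,j)\in[d]\times\{0,1\}\times[N]$, and the input is $(i,\iota_iv)$, where:

- if $y=w_i$, then $v=j$;
- if $y\ne w_i$, then $v=(T,j)$, and $T$ is the set of those $u$ for which $(i,w_i,u)$ occurred before the first occurrence of $(i,y,j)$.

In both cases the output is $y$.

We check the conditions for a fixed instance. Given the past, each point $(i,\iota_iu)$ has probability $aq/(dN)$. The point $o$ has probability $1-2aq\ge a(1-q)$, because $aq\le1-a$. Thus (A1) holds. The ticket $\tau_t$ is independent of the past and determines $x^t$ apart from the set $T$, which is present with probability $aq$. With $H$ denoting entropy,

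$$I_t\le H(x^t\mid\tau_t)\le aqN\log2\le6(aq)^2n/d\le K.$$

Thus (A2) holds.

Within one copy, two inputs coincide exactly when their tickets do. By (5.2), for either value of $w_i$,

(5.3) *the adjacency of two distinct observed vertices is the label of the one that appeared first.*

Now draw a test point from $\mu$, and suppose that it is $(i,\iota_iu)$. If the ticket $(i,w_i,u)$ has not occurred, then $u$ is a new vertex and belongs to none of the sets $T$ used in this copy. Hence

(5.4) *the adjacency of $u$ and any observed vertex is the label of the observed vertex.*

Condition on $i$, on all the tickets, and on $(w_l,\iota_l)$ for $l\ne i$. By (5.3), (5.4) and Lemma 3, the examples and the test point have the same joint law for all values of $(w_i,u)$ whose ticket has not occurred. So the law of the predicted output is the same for all these values, whereas the true output is $w_i$.

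Let $n_i$ be the number of tickets of copy $i$. For either value of $w_i$, a fraction at least $1-n_i/N$ of the $u$'s is unused. By (3.1) the conditional mean loss is at least $(1-n_i/N)/4$. Since $E[n_i]=2aqn/d\le N/2$, the mean error is at least $q/8$.

For $a\le1/2$ we have $\max\{q_0,q\}\ge\min\{1,\rho/(5a)\}$. This gives the left side of (5.1). The right side follows from Lemma 6 and Theorem 4.1. ∎

For the zero-one loss, take $a=1/2$ and $d=q=1$ in this construction, and let $N\to\infty$. The lower bound becomes $1/2$. Without (A2), therefore, no rule improves on tossing a coin in the worst case, although independent inputs give error at most $1/(n+1)$.

We turn to the second criterion.

THEOREM 5.2. *For $0<a<1$, $K\ge0$, $d\ge1$ and even $n$,*

$$\frac{1-a}{64}\min\{1,\rho\}\le\bar R_n(\mathcal H_d;a,K)\le\frac{40}{a}\min\{1,\rho\}. \tag{5.5}$$

*The lower bound remains true if only stationary processes are admitted.*

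PROOF. The upper bound follows from Lemma 6 and Theorem 4.2. The first part of the preceding proof, with $a=1$, gives the lower bound $\frac18\min\{1,d/(2n)\}$ by means of independent inputs. It remains to prove the bound $(1-a)q/16$, where now

$$q=\min\{1,\sqrt{dK/(3n)}\}.$$

We may assume $2qn/d\ge1$. Put $r=\lceil2qn/d\rceil\le4qn/d$ and $N=(2r+1)^2$.

Let $G$ be the split graph whose vertices are the triples $(y,u,b)$, with label $y\in\{0,1\}$, name $u\in[N]$ and table $b:[N]\to\mathbb F_2$. The adjacency of $(0,u,b)$ and $(1,u',b')$ is $b(u')+b'(u)$.

For $k\in\mathbb Z$ take independent uniform labels $y_k$, names $u_k$ and tables $\beta_k$. Take also independent bits $\chi_k$ with $P[\chi_k=1]=1-a$. Let $E_k$ be the event that $\chi_k=1$ and that $u_{k-2r},\dots,u_k$ are distinct. Then $P[E_k]\ge(1-a)/2$.

Put $b_k=\beta_k$, except that on $E_k$ we set

$$b_k(u_j)=\beta_j(u_k)+y_j,\qquad k-r\le j<k. \tag{5.6}$$

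The sequence $v_k=(y_k,u_k,b_k)$ is stationary and has three properties.

(a) Each $v_k$ is uniform on $G$. Indeed, given all the labels, names and bits $\chi_j$, the entries of $b_k$ are independent and fair.

(b) Given all the variables of index less than $k$, the density of $v_k$ with respect to the uniform law lies between $a$ and $2^r$. The lower bound comes from the event $\chi_k=0$. The upper bound holds because at most $r$ entries of the table are prescribed.

(c) On $E_k$, the adjacency of $v_j$ and $v_k$ is $y_j$ for $k-r\le j<k$, whatever $y_k$ may be. This is clear if $y_k=y_j$. Otherwise note that $b_j$ can differ from $\beta_j$ only at $u_{j-r},\dots,u_{j-1}$, none of which equals $u_k$. Hence (5.6) gives $b_k(u_j)+b_j(u_k)=y_j$.

Take $d$ independent copies $(v_k^i)_k$ of this sequence, and independent injections $\iota_i:G\to V$ as in Lemma 3. Their images define $f$. At each instant, independently, select $o$ with probability $1-q$ and each $i\in[d]$ with probability $q/d$. The input is $o$ in the first case. When $i$ is selected for the $k$-th time, the input is $(i,\iota_iv_k^i)$.

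For fixed injections this process is stationary; let $\mu$ be its marginal law. By (a) and (b), its transition density with respect to $\mu$ is $1$ at $o$ and lies in $[a,2^r]$ elsewhere. Thus (A1) and (A3) hold, and

$$I_t\le qr\log2\le3q^2n/d\le K.$$

Fix $t\le n$. Consider the event that at instant $t$ some copy $i$ is selected for the $k$-th time, that $k\le r+1$, and that $E_k$ occurs in this copy. The mean number of earlier selections of a given copy is at most $qn/d\le r/2$. So the event has probability at least $q(1-a)/4$.

The event does not involve $y_k^i$. On it the vertices $v_1^i,\dots,v_k^i$ are distinct, and by (c) their adjacency matrix does not depend on $y_k^i$. By Lemma 3, the first $t-1$ examples and the input $x^t$ have the same conditional law for both values of $y_k^i=f(x^t)$. The conditional mean loss is therefore at least $1/4$, as required. ∎

THEOREM 5.3. *Let $0<a<1$ and $K_n\ge0$. Then $R_n(\mathcal H;a,K_n)\to0$ for every learnable class $\mathcal H$ if and only if $K_n/n\to0$. The same equivalence holds for $\bar R_n$, with $n$ running through the even integers.*

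PROOF. If $K_n/n$ does not tend to zero, Theorems 5.1 and 5.2 show that the errors for $\mathcal H_1$ do not tend to zero.

Suppose that $K_n/n\to0$, and take a learning curve with $\varepsilon(m)\le1$ and $\varepsilon(m)\to0$. For fixed $m$, (4.3) gives $\limsup R_n\le4\varepsilon(m)/a$. In (4.4), for large $n$, choose $\theta$ with $m\le k\theta<2m$. Chebyshev's inequality then gives

$$\limsup\bar R_n\le4\sup_{j\ge m/2}\varepsilon(j)+16/m.$$

Let $m\to\infty$. ∎

In Theorem 5.1 the inputs do not have law $\mu$. The next example shows that the first criterion can fail even when they do.

EXAMPLE 5.1. *For stationary processes satisfying* (A1)–(A3) *with $a=1/2$ and $K=4n\log(n+2)$, every rule has worst-case error $E[L(\hat f)]\ge1/16$ on $\mathcal H_1$.*

Put $N=(n+2)^4$. The vertices are triples $(y,u,T)$ with label $y$, name $u\in[N]$ and list $T\in[N]^n$. Call two vertices *linked* if the name of one occurs in the list of the other. In the split graph $G_w$, vertices with different labels have adjacency $w$ if they are linked, and $1-w$ otherwise. Choose a fair bit $w$, embed $G_w$ by Lemma 3, and let $\mu$ be uniform on the image.

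Take independent uniform triples $(y_t,u_t,T_t)$ and independent fair bits $\chi_t$, for $t\in\mathbb Z$. The $t$-th input is the image of the $t$-th triple, with its list replaced by $(u_{t-1},\dots,u_{t-n})$ when $\chi_t=1$. This process is stationary with marginal $\mu$. Its transition density lies in $[1/2,N^n]$, so the conditions hold.

Draw an independent test vertex. Consider the names $u_{1-n},\dots,u_n$, the entries of $T_1,\dots,T_n$, and the name and list of the test vertex. These are at most $(n+2)^2$ symbols, so they are all distinct with probability at least $1/2$. In that case inputs $s<t$ are linked exactly when $\chi_t=1$, and the test vertex is linked to none of the inputs.

Compare the case $w=0$, with bits $\chi_t$ and test label $0$, with the case $w=1$, with bits $1-\chi_t$ and test label $1$. The outputs and the adjacency matrices, including the test vertex, are identical. By Lemma 3 and (3.1), the mean errors for $w=0$ and $w=1$ add up to at least $\frac12\cdot\frac12\cdot\frac12$. This proves the assertion. We do not know whether the logarithm can be removed in this example.

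REMARK. The codes $\sigma(c)$ never appear in the hard instances. If they are replaced by "undefined", $\mathcal H_d$ becomes a class of partial two-category concepts. Its VC dimension is $d$, since two points of one copy never admit all four labellings. Every partial class of VC dimension $d$ has learning curve $d/(m+1)$ ([2], [16]), and the proofs of Section 4 apply whenever $f$ is almost surely defined at the inputs. Hence (5.1) and (5.5) also give the worst-case rates for these classes.

REMARK. To obtain transition densities with respect to Lebesgue measure, as in [20], replace the points of $X_d$ by the intervals of a partition of $[0,1)$. Place each input uniformly and independently in its interval. This changes neither the conditions nor the lower bounds.

## § 6. The construction of a limit function in the presence of noise.

In this section $\ell$ is the zero-one loss, and the outputs have the general form (3.2). The characteristic $f^{(t)}$ at instant $t$ is the most probable output, by a margin $0<h\le1$:

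$$P[F_t(x,\omega^t)=f^{(t)}(x)]\ge P[F_t(x,\omega^t)=y]+h\quad\text{for all }x\text{ and all }y\ne f^{(t)}(x). \tag{6.1}$$

The functions $f^{(t)}$ need not belong to $\mathcal H$. Their distance from a limit function $f\in\mathcal H$ is measured by

$$\eta_n=\frac1n\sum_{t=1}^nP[f^{(t)}(x^t)\ne f(x^t)].$$

For example, $\eta_n\to0$ under (A3) if $\mu\{f^{(t)}\ne f\}\to0$, however slowly.

We use a rule $\mathcal A$ which is *agnostic* with curve $\varepsilon'(m)\to0$. This means that for every finitely supported distribution $Q$ on $X\times Y$ and every $f\in\mathcal H$, its output $g$ on $m$ independent examples from $Q$ satisfies

$$E[Q\{g(x)\ne y\}]\le Q\{f(x)\ne y\}+\varepsilon'(m). \tag{6.2}$$

David, Moran and Yehudayoff [12] proved that, for the zero-one loss and apart from questions of measurability, every learnable class has such a rule.

THEOREM 6.1. *Assume* (A1), (A2), (3.2), (6.1) *and* (6.2). *Then* (4.1) *satisfies*

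$$E[\mu\{\hat f\ne f\}]\le\frac4a\Big\{\frac{\varepsilon'(m)+2\eta_n+2m/n}{h}+\frac{mK}{n}\Big\}. \tag{6.3}$$

*In particular, suppose that $\eta_n\to0$ and $K=K_n=o(n)$. If $m_n\to\infty$ and $m_n(1+K_n)/n\to0$, then the mean error with respect to the limit function tends to zero.*

PROOF. Put

$$\Delta_t=1\{\hat f(x^t)\ne y^t\}-1\{f(x^t)\ne y^t\}.$$

Applying (6.2) to the empirical distribution gives $n^{-1}\sum_tE[\Delta_t]\le\varepsilon'(m)$.

Condition on the inputs and on the indices in (4.1). If $t$ is not one of these indices, then $\omega^t$ is independent of $\hat f$. If in addition $f^{(t)}(x^t)=f(x^t)$, then by (6.1) the conditional mean of $\Delta_t$ is at least that of $h\,1\{\hat f(x^t)\ne f(x^t)\}$. In the remaining cases we use $h\,1\{\hat f(x^t)\ne f(x^t)\}\le\Delta_t+2$. Therefore

$$\frac hn\sum_{t=1}^nP[\hat f(x^t)\ne f(x^t)]\le\varepsilon'(m)+2\eta_n+\frac{2m}{n}.$$

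Lemma 5 now gives (6.3). ∎

REMARK. No condition is placed on the increments of $f^{(t)}$, in contrast to dynamic stochastic approximation ([14], [20]). The choice of $m_n$ does not depend on $\eta_n$, $h$ or $a$. For $a<1$, Theorem 5.3 shows that the condition $K_n=o(n)$ cannot be weakened in a guarantee uniform over the instances, even without noise or time variation. We do not claim that the order in (6.3) is optimal in the presence of noise.

## References

[1] AIZERMAN, M. A., BRAVERMAN, E. M. and ROZONOER, L. I.: *Theoretical foundations of the potential function method in pattern recognition learning*, Autom. Remote Control, Vol. 25, (1964), 821–837.

[2] ALON, N., HANNEKE, S., HOLZMAN, R. and MORAN, S.: *A theory of PAC learnability of partial concept classes*, Proc. FOCS, (2021).

[3] ARTIN, E.: "*Geometric Algebra*", Interscience, 1957, Chapter III.

[4] ASILIS, J., DUGHMI, S. and PABBARAJU, C.: *When clean data hurts: learning with monotone corruptions beyond binary classification*, preprint, (2026). Quoted from memory.

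[5] BLANC, G., LANGE, J., MALIK, A. and TAN, L.-Y.: *On the power of adaptivity in statistical adversaries*, Proc. COLT, (2022).

[6] BLANC, G. and VALIANT, G.: *Adaptive and oblivious statistical adversaries are equivalent*, Proc. STOC, (2025).

[7] BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K.: *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM, Vol. 36, (1989), 929–965.

[8] BRUKHIM, N., CARMON, D., DINUR, I., MORAN, S. and YEHUDAYOFF, A.: *A characterization of multiclass learnability*, Proc. FOCS, (2022).

[9] CESA-BIANCHI, N. and LUGOSI, G.: "*Prediction, Learning, and Games*", Cambridge Univ. Press, 2006.

[10] DAGAN, Y., DASKALAKIS, C., DIKKALA, N. and JAYANTI, S.: *Learning from weakly dependent data under Dobrushin's condition*, Proc. COLT, (2019).

[11] DANIELY, A. and SHALEV-SHWARTZ, S.: *Optimal learners for multiclass problems*, Proc. COLT, (2014).

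[12] DAVID, O., MORAN, S. and YEHUDAYOFF, A.: *On statistical learning via the lens of compression*, Proc. NIPS, (2016).

[13] EHRENFEUCHT, A., HAUSSLER, D., KEARNS, M. and VALIANT, L.: *A general lower bound on the number of examples needed for learning*, Inform. and Comput., Vol. 82, (1989), 247–261.

[14] DUPAČ, V.: *A dynamic stochastic approximation method*, Ann. Math. Stat., Vol. 36, (1965), 1695–1702.

[15] HAGHTALAB, N., ROUGHGARDEN, T. and SHETTY, A.: *Smoothed analysis with adaptive adversaries*, Proc. FOCS, (2021).

[16] HAUSSLER, D., LITTLESTONE, N. and WARMUTH, M. K.: *Predicting {0,1}-functions on randomly drawn points*, Inform. and Comput., Vol. 115, (1994), 248–292.

[17] LARSEN, K. G., PABBARAJU, C. and SHETTY, A.: *Learning with monotone adversarial corruptions*, arXiv:2601.02193, (2026).

[18] PABBARAJU, C.: *Multiclass learnability does not imply sample compression*, Proc. ALT, (2024).

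[19] POLYANSKIY, Y. and WU, Y.: "*Information Theory: From Coding to Learning*", Cambridge Univ. Press, 2025.

[20] TANAKA, K.: *On the pattern classification problems by learning (II)*, Bull. Math. Stat., Vol. 14, (1970), 61–73.

[21] XU, A. and RAGINSKY, M.: *Information-theoretic analysis of generalization capability of learning algorithms*, Proc. NIPS, (2017).

[22] YANNAKAKIS, M.: *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., Vol. 43, (1991), 441–466.

[23] YU, B.: *Rates of convergence for empirical processes of stationary mixing sequences*, Ann. Probab., Vol. 22, (1994), 94–116.
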